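# A leave-one-out proof of the risk bound for efficient augmentation and relaxation learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized treatment rule selects a treatment from a patient's covariates. Efficient augmentation and relaxation learning (EARL) estimates such a rule from observational data by minimizing a penalized convex loss with doubly robust weights. We give an elementary proof of the risk bound of Zhao, Laber, Ning, Saha and Sands (2019), using no empirical process theory and no concentration inequality. One leave-one-out argument covers all four of their surrogate losses, and three terms of their bound are no longer needed. The bound as printed requires a correction. We prove it for nonnegative weights, with a boundedness condition in the case of exponential loss, and show by example that it is false if either condition is dropped. The same argument gives corrected bounds for weights of arbitrary sign.

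## 1 Introduction

Patients with the same diagnosis can respond very differently to the same therapy. An individualized treatment rule (ITR) accounts for this by letting the recommended treatment depend on what is known about the patient. The quality of a rule is measured by its value, the mean outcome in a population that follows it. A central question about an estimated ITR is how quickly its value approaches the best attainable.

One family of estimators treats the search for a rule as weighted classification. Outcome weighted learning (Zhao et al., 2012) combines inverse probability weights with hinge loss. EARL (Zhao et al., 2019) uses augmented weights and allows hinge, squared hinge, logistic or exponential loss. The main result on EARL, their Theorem 3.1, bounds the loss in value by an approximation error, an estimation error governed by metric entropy, and terms due to estimating the propensity score and outcome regression. More recently, Wang (2026, Theorem 3.2) obtained an entropy-free estimation error of order $(n\lambda)^{-1}$, where $\lambda$ is the penalty parameter. That result is for Lipschitz losses, known propensities and nonnegative outcomes. Its proof combines strong convexity with symmetrization, contraction and concentration inequalities.

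A different line of work studies the effect of deleting one observation (Bousquet and Elisseeff, 2002; Zhang, 2003). For Lipschitz losses it gives the order $(n\lambda)^{-1}$ in a few lines, and we borrow this argument. It does not suffice for EARL, because two of the four losses are not Lipschitz and the criterion is not linear in the estimated weights.

Two observations remove these difficulties. First, a rule depends only on the sign of its decision function, so we may shrink that function before measuring its surrogate risk. With a suitable shrinkage, all we need of the slope of the loss is the bound $|\phi'(t)|\le 3e^{-t}$, which the four losses share. Second, we pass from surrogate risk to value using the fitted weights, not the true ones. The nuisance estimators then enter this step only through a conditional bias, which is a product of two errors.

Section 2 describes the estimator. Section 3 states the risk bounds, and Section 4 shows why the printed statement must be corrected. Section 5 concludes. The whole proof of the main theorem is in Appendices A–C.

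## 2 Methods

### 2.1 Background and preliminaries

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in\mathbb R^p$, treatment $A\in\{-1,1\}$ and outcome $Y$. Put
$$Q_a(x)=E(Y\mid X=x,A=a),\qquad \pi_a(x)=\Pr(A=a\mid X=x),\qquad \Delta=Q_1-Q_{-1}.$$
We write $P$ for integration over a new observation with all fitted functions held fixed. For a pair $w=(w_1,w_{-1})$, let $|w|=|w_1|+|w_{-1}|$.

Under ignorability, consistency and positivity, the rule $\operatorname{sgn}f$ has value $V(f)=PQ_{\operatorname{sgn}f(X)}(X)$. The best value is $V^*=P\max_aQ_a$, so
$$0\le V^*-V(f)\le P\big[|\Delta|\,I\{f\Delta\le0\}\big].\tag{1}$$

### 2.2 Surrogate losses

For a loss $\phi$ and a pair $u\in[0,\infty)^2$, define
$$\ell_u(t)=u_1\phi(t)+u_{-1}\phi(-t),\qquad H(u)=\inf_t\ell_u(t),\qquad \mathcal E_u(t)=\ell_u(t)-H(u).$$
Minimization in one variable gives the following familiar expressions (Zhang, 2004; Bartlett et al., 2006), extended by continuity to the boundary.

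| Loss | $\phi(t)$ | $H(u)$ | $\psi(\theta)$ | $q$ |
|---|---|---|---|---|
| hinge | $(1-t)^+$ | $2\min_a u_a$ | $\theta$ | 1 |
| squared hinge | $\{(1-t)^+\}^2$ | $4u_1u_{-1}/\lvert u\rvert$ | $\theta^2$ | 2 |
| logistic | $\log(1+e^{-t})$ | $\sum_a u_a\log(\lvert u\rvert/u_a)$ | $\frac12\sum_a(1+a\theta)\log(1+a\theta)$ | 2 |
| exponential | $e^{-t}$ | $2\sqrt{u_1u_{-1}}$ | $1-\sqrt{1-\theta^2}$ | 2 |

In each row, for $u\ne0$ and $0\le\theta\le1$,
$$\mathcal E_u(0)=|u|\,\psi\Big(\frac{|u_1-u_{-1}|}{|u|}\Big),\qquad \frac{\theta^q}{2}\le\psi(\theta)\le\theta^q.\tag{2}$$
For logistic loss the inequalities follow from $\psi(\theta)=\sum_{j\ge1}\theta^{2j}/\{2j(2j-1)\}$. Each loss is nonnegative, convex and nonincreasing, and its one-sided derivatives satisfy
$$|\phi'(t)|\le3e^{-t}\qquad(t\in\mathbb R).\tag{3}$$
For the two hinge losses this follows from $I\{t\le1\}\le e^{1-t}$ and $1-t\le e^{-t}$.

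### 2.3 EARL via sample splitting

The augmented weights are
$$W_a=Q_a(X)+\frac{I\{A=a\}}{\pi_a(X)}\{Y-Q_a(X)\},\qquad a=\pm1.$$
Divide the sample into a fixed number $K\ge2$ of folds of comparable size. Fold $k$ supplies estimators $\hat\pi$ and $\hat Q$, and substituting them gives fitted weights $\hat W_a$. We omit the index $k$ when discussing a single fold.

Let $\mathcal H$ be a Hilbert space of measurable functions. Let $\mathcal F$ be $\mathcal H$ or, more generally, a closed convex subset containing $0$. The function $\hat f_k$ minimizes
$$\mathbb P_n^{(-k)}\sum_a|\hat W_a|\,\phi\{a\operatorname{sgn}(\hat W_a)f(X)\}+\lambda_{nk}\|f\|^2$$
over $\mathcal F$, where $\mathbb P_n^{(-k)}$ averages over the observations outside fold $k$. The tuning parameters are nonrandom, with $\lambda_{nk}\asymp\lambda_n\in(0,1]$. The EARL estimator is $\hat f=K^{-1}\sum_k\hat f_k$.

The loss in this criterion equals $\ell_U\{f(X)\}$, where
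$$U_a=\hat W_a^++\hat W_{-a}^-=\hat W_a+\hat W_1^-+\hat W_{-1}^-$$
and superscripts denote positive and negative parts. This way of writing the criterion appears in Liang et al. (2020). Given fold $k$, let $\hat u(x)=E(U\mid X=x)$. Direct calculation gives the usual double robustness identity and its consequence for $\hat u$:
$$E(\hat W_a\mid X)=Q_a+b_a,\qquad b_a=\frac{(\hat Q_a-Q_a)(\hat\pi_a-\pi_a)}{\hat\pi_a},\qquad \hat u_1-\hat u_{-1}=\Delta+b_1-b_{-1}.\tag{4}$$

## 3 Theoretical properties

The assumptions of Zhao et al. (2019), with both nuisance models correct as in their theorem, are as follows.

**Assumption 1.** The estimators $\hat\pi$ and $\hat Q$ converge to $\pi$ and $Q$ uniformly, in probability.

**Assumption 2.** There are constants $M$ and $L>0$ with $|Y|,|\hat Q_a|\le M$ and $L\le\pi_a,\hat\pi_a\le1-L$.

**Assumption 3.** For some $0<v<2$ and $c_0<\infty$, the unit ball of $\mathcal H$ can be covered by at most $\exp(c_0\epsilon^{-v})$ balls of $L_2(\nu)$-radius $\epsilon$, for all $0<\epsilon\le1$ and all finitely supported probability measures $\nu$.

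**Assumption 4.** For some $\alpha,\beta>0$, $EP(\hat\pi_a-\pi_a)^2=O(n^{-2\alpha})$ and $EP(\hat Q_a-Q_a)^2=O(n^{-2\beta})$ for each $a$ and each fold.

Zhao et al. state Assumption 3 for $\mathcal F$ itself. A nonzero linear space cannot satisfy it, so either the unit ball is meant or $\mathcal F$ is a ball. Our setting covers both readings. We use the assumption only through the inequality
$$|f(x)|\le\kappa\|f\|\qquad(f\in\mathcal H).\tag{5}$$
To obtain (5), take $\epsilon=1$ and let $\nu$ be the point mass at $x$. The symmetric interval $\{f(x):\|f\|\le1\}$ then has length at most $2e^{c_0}$, so $\kappa=e^{c_0}$ will do.

Assumption 2 gives $|U|\le B:=2M(1+1/L)$. Assumption 4 and the Cauchy–Schwarz inequality give
$$EP|b|\le Cn^{-(\alpha+\beta)}.\tag{6}$$
Here and below, $C$ depends only on $K$ and the constants in the stated conditions.

Zhao et al. define $c_m(x)=\sum_aE(|W_a|\mid X=x,A=a)$ and
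$$\mathcal A(\lambda)=\inf_{f\in\mathcal F}\Big\{\lambda\|f\|^2+\sum_aP[W_a\phi(af)]\Big\}-\inf_{f\text{ measurable}}\sum_aP[W_a\phi(af)].$$
Their Theorem 3.1 asserts that, under Assumptions 1–4 and as $\lambda_n\to0$,
$$\begin{aligned}\psi\Big\{\frac{V^*-V(\hat f)}{\sup c_m}\Big\}\lesssim\frac1{\inf c_m}\Big[&\mathcal A(\lambda_n)+n^{-\frac2{v+2}}\lambda_n^{-\frac v{v+2}}+\frac1{n\lambda_n}\\&+\lambda_n^{-1/2}\big\{n^{-(\alpha+\beta)}+n^{-(1/2+\alpha)}+n^{-(1/2+\beta)}\big\}\Big].\end{aligned}\tag{7}$$

For a bounded function $u:\mathbb R^p\to[0,\infty)^2$, define
$$\mathcal A_u(\lambda)=\inf_{f\in\mathcal F}\big\{\lambda\|f\|^2+P\mathcal E_u(f)\big\},$$
where $\mathcal E_u(f)$ stands for $\mathcal E_{u(X)}\{f(X)\}$. If $Q_1,Q_{-1}\ge0$, then $\mathcal A=\mathcal A_Q$, because $E(W_a\mid X)=Q_a$ and the infimum over measurable functions can be taken pointwise.

The following lemma contains all of the sampling theory. It is proved in Appendix A.

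**Lemma 3.1.** *Assume (5). Let $(X_i,U^{(i)})$, $1\le i\le m$, be independent copies of $(X,U)$, where $U\in[0,\infty)^2$ and $|U|\le B$, and let $u=E(U\mid X)$. Let $f_0$ minimize $m^{-1}\sum_i\ell_{U^{(i)}}\{f(X_i)\}+\lambda\|f\|^2$ over $\mathcal F$. Put $\eta=3B\kappa^2/(m\lambda)$, and let $\sigma$ be the inverse of the odd increasing bijection $r\mapsto r+\eta(e^r-e^{-r})$. Then*
$$EP\mathcal E_u(\sigma\circ f_0)\le\mathcal A_u(\lambda)+\frac{9B^2\kappa^2}{m\lambda}.$$

The map $\sigma$ appears only in the analysis. It preserves signs, so $\sigma\circ f_0$ and $f_0$ define the same rule. This leads to a bound that holds for all four losses and for weights of any sign. The proof is in Appendix B.

**Proposition 3.1.** *Suppose that Assumptions 2–4 hold. Let $D$ be a constant with $|\Delta|\le D$ and $|\hat u_k|\le D$ almost surely for all $k$; the choice $D=B$ is always allowed. Then*
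$$E\{V^*-V(\hat f)\}^q\le CD^{q-1}\Big[\max_kE\mathcal A_{\hat u_k}(\lambda_n)+\frac1{n\lambda_n}+n^{-(\alpha+\beta)}\Big].$$

To reach (7), it remains to replace $\mathcal A_{\hat u_k}$ by $\mathcal A$. The definition of $\mathcal A$ writes the loss without absolute values, which matches the EARL loss when the weights are nonnegative. Our main result makes this condition explicit. It is proved in Appendix C.

**Theorem 3.1.** *Suppose that Assumptions 2–4 hold and that the fitted weights are almost surely nonnegative. For exponential loss only, suppose also that*

> **(E)** *either $\mathcal F$ is uniformly bounded, or $\max_aQ_a\le\Gamma\min_aQ_a$ for a constant $\Gamma$.*

*Then*
$$E\,\psi\Big\{\frac{V^*-V(\hat f)}{\sup c_m}\Big\}\le\frac C{\inf c_m}\Big[\mathcal A(\lambda_n)+\frac1{n\lambda_n}+\lambda_n^{-1/2}n^{-(\alpha+\beta)}\Big].$$
*In particular, (7) holds in expectation and in probability. For every loss but the logistic, the factor $\lambda_n^{-1/2}$ can be omitted.*

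The entropy term of (7) and its last two terms are absent, and Assumption 1 is not used. Condition (E) is automatic if Assumption 3 is imposed on $\mathcal F$ itself, by the argument that gave (5).

**Remark 1.** The sign condition can be placed on the true weights. If $W_a\ge w_0>0$, then (E) holds, and by Assumption 1 the fitted weights are nonnegative with probability tending to one. Hence (7) holds in probability for all four losses; see the end of Appendix B. One can also enforce the sign condition and (E) by adding $2B$ to $Y$ and $\hat Q$. This leaves $V^*-V(f)$ unchanged for each $f$, although it changes the estimator and $\mathcal A$.

For signed weights, the natural counterpart of $\mathcal A$ is $\mathcal A_{u^0}$, where $u^0_a=E(W_a^++W_{-a}^-\mid X)$. This is the approximation error of the EARL loss with the true weights. The next result is proved in Appendix D.

**Corollary 3.1.** *Suppose that Assumptions 1–4 hold and that $u^0_1,u^0_{-1}\ge u_{\min}>0$. Whatever the signs of the weights,*
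$$\{V^*-V(\hat f)\}^q=O_p\Big\{\mathcal A_{u^0}(\lambda_n)+\frac1{n\lambda_n}+\delta_n\Big\},$$
*where $\delta_n=n^{-(\alpha+\beta)}$ for hinge loss and $\delta_n=n^{-2\min(\alpha,\beta)}$ for the other losses.*

Under these conditions (7), with $\mathcal A_{u^0}$ in place of $\mathcal A$, holds in probability for hinge loss. It holds for the other losses whenever $n^{|\alpha-\beta|}=O(\lambda_n^{-1/2})$, in particular when $\alpha=\beta$.

**Remark 2.** The first and last steps of Appendix A are the leave-one-out argument of Zhang (2003); see also Bousquet and Elisseeff (2002). The shrinkage in the middle step is related to clipping (Steinwart and Christmann, 2008, Chapter 7). Clipping at a fixed level can increase the logistic or exponential risk by a constant, whereas $\sigma$ serves for all four losses. We know of no earlier use of this map. The original proof of (7) is in a separate web appendix that we have not consulted, and we use none of the results of that paper.

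## 4 Counterexamples

Neither of the conditions added in Theorem 3.1 can simply be deleted. The constructions are in Appendix E and play no part in the proofs of the upper bounds.

**Proposition 4.1.** *In each of the following cases there are a fixed distribution, a fixed Hilbert space $\mathcal F$, nuisance estimators satisfying Assumptions 1–4, and a sequence $\lambda_n\to0$ for which $\inf c_m>0$ and (7) fails, even in probability:*

*(a) hinge loss, with $\hat\pi=\pi$, $\hat Q=Q$ and weights of both signs;*

*(b) each of the other three losses, with nonnegative true weights but fitted weights of both signs;*

*(c) exponential loss, with nonnegative true and fitted weights but without (E).*

In case (a), $\mathcal A$ measures the wrong risk. In case (b) we have $\mathcal A=\mathcal A_{u^0}$, so restoring the absolute values in $\mathcal A$ does not repair (7). There the negative parts of the fitted weights cancel in $\hat u_1-\hat u_{-1}$, but they perturb $\hat u_1+\hat u_{-1}$ to first order. This is enough to move the decision boundary within a restricted class.

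## 5 Discussion

The risk bound for EARL follows from strong convexity of the penalty and a few inequalities between real numbers. The size of the function space enters the estimation error only through $\kappa$, so any bounded kernel may be used.

We have not proved (7) under Assumptions 1–4 alone, since it is false in that generality. Theorem 3.1 gives a sharper bound under the added conditions, while Proposition 3.1 needs none of them. One variant remains undecided here: whether (7) holds for hinge loss with signed weights and with $\mathcal A_{u^0}$ in place of $\mathcal A$, when $u^0$ is not bounded away from zero. Data-dependent tuning would also require a separate argument.

## 6 Supplementary materials

### Appendix A: Proof of Lemma 3.1

Add an independent copy $(X_0,U^{(0)})$ to the sample and write $\ell_i=\ell_{U^{(i)}}$. Let
$$F(f)=\sum_{j=0}^m\ell_j\{f(X_j)\}+m\lambda\|f\|^2,\qquad F_i(f)=F(f)-\ell_i\{f(X_i)\}.$$
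These functions are continuous and strongly convex, so they have unique minimizers $g$ and $f_i$ over $\mathcal F$. For $i=0$ this agrees with the notation of the lemma. Fix $i$, and put $h=f_i-g$, $s=f_i(X_i)$ and $t=g(X_i)$.

*Deleting one observation.* Let $0<\epsilon<1$. Strong convexity and $F_i(f_i)\le F_i(g)$ give
$$F_i(g+\epsilon h)\le F_i(g)-m\lambda\epsilon(1-\epsilon)\|h\|^2.$$
Since $F(g+\epsilon h)\ge F(g)$, it follows that
$$m\lambda\epsilon(1-\epsilon)\|h\|^2\le\ell_i\{t+\epsilon(s-t)\}-\ell_i(t).$$
Divide by $\epsilon$, let $\epsilon\downarrow0$ and use (5). This yields $m\lambda(s-t)^2\le\kappa^2\ell_i'(t)(s-t)$, with the derivative taken on the side of $s$. By (3), $-3Be^{-t}\le\ell_i'(t)\le3Be^t$. Therefore
$$-\eta e^{-t}\le s-t\le\eta e^t.\tag{8}$$

*Shrinking.* Let $r=\sigma(s)$. We claim that $\phi(r)\le\phi(t)+3\eta$. If $t\le r$, this holds because $\phi$ is nonincreasing. If $t>r$, then by (8),
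$$t-r=(t-s)+(s-r)\le\eta e^{-t}+\eta(e^r-e^{-r})\le\eta e^r,$$
and (3) gives $\phi(r)-\phi(t)\le3e^{-r}(t-r)\le3\eta$. Both (8) and the relation $r=\sigma(s)$ are preserved when $r$, $s$ and $t$ all change sign. Hence also $\phi(-r)\le\phi(-t)+3\eta$, and so
$$\ell_i[\sigma\{f_i(X_i)\}]\le\ell_i\{g(X_i)\}+3B\eta.$$

*Averaging.* Summing over $i$, we obtain for every $f\in\mathcal F$
$$\sum_{i=0}^m\ell_i[\sigma\{f_i(X_i)\}]\le F(g)+3(m+1)B\eta\le F(f)+3(m+1)B\eta.$$
The function $f_i$ is independent of observation $i$ and has the law of $f_0$. Taking expectations and dividing by $m+1$ therefore gives
$$EP\ell_u(\sigma\circ f_0)\le P\ell_u(f)+\lambda\|f\|^2+3B\eta.$$
Subtract $PH(u)$ and take the infimum over $f$. ∎

### Appendix B: Proof of Proposition 3.1

Fix a fold and a covariate value. We claim that
$$|\Delta|^q\,I\{t\Delta\le0\}\le8D^{q-1}\{\mathcal E_{\hat u}(t)+|b|\}\qquad(t\in\mathbb R).\tag{9}$$
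This is clear if $t\Delta>0$ or $|\Delta|\le2|b|$. Otherwise, by (4), $\hat\Delta=\hat u_1-\hat u_{-1}$ has the sign of $\Delta$, and $|\hat\Delta|\ge|\Delta|/2$. Convexity gives
$$\ell_{\hat u}(t)\ge\ell_{\hat u}(0)+\phi'(0)\hat\Delta t\ge\ell_{\hat u}(0).$$
By (2), $\mathcal E_{\hat u}(t)\ge\mathcal E_{\hat u}(0)\ge|\hat\Delta|^q/(2D^{q-1})$, which proves (9).

If $\hat f\Delta\le0$ at a point, then $\hat f_k\Delta\le0$ there for some $k$. Let $\sigma_k$ be the map of Lemma 3.1 for fold $k$. By (1), Jensen's inequality, and (9) at $t=\sigma_k\{\hat f_k(x)\}$,
$$\{V^*-V(\hat f)\}^q\le\sum_kP\big[|\Delta|^qI\{\hat f_k\Delta\le0\}\big]\le8D^{q-1}\sum_kP\big\{\mathcal E_{\hat u_k}(\sigma_k\circ\hat f_k)+|b_k|\big\}.$$
Apply Lemma 3.1 to the $k$th term conditionally on fold $k$, with $m\asymp n$, and then use (6). Finally, $\lambda_{nk}$ can be replaced by $\lambda_n$ because $\mathcal A_u(\gamma\lambda)\le\max(1,\gamma)\mathcal A_u(\lambda)$. ∎

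The argument can be restricted to events. If $\Omega_k$ is determined by fold $k$, the same bound holds with $I(\bigcap_k\Omega_k)$ inside the expectation on the left and $I(\Omega_k)$ inside the $k$th expectation on the right. The condition $|\hat u_k|\le D$ is then needed only on $\Omega_k$. Remark 1 follows by carrying out Appendix C on the events $\Omega_k$ on which the fitted weight functions are almost surely nonnegative.

### Appendix C: Proof of Theorem 3.1

Fix a fold and a covariate value. The weights are nonnegative, so $U_a=\hat W_a$ and $\hat u=Q+b$. Let $w,w'\ge0$ be the conditional means of $\hat W_a$ given $A=a$ and given $A=-a$. The definition of $\hat W_a$ gives
$$Q_a=\hat\pi_aw+(1-\hat\pi_a)w',\qquad \hat u_a=\pi_aw+(1-\pi_a)w'.$$
Thus $0\le\hat u_a\le Q_a/L$, and in particular $\mathcal A=\mathcal A_Q$.

Put $\mu=\min_aQ_a$. For $\Lambda\ge0$ we claim that
$$H(Q)\le\mathcal E_Q(t)+\Lambda\mu\quad\Longrightarrow\quad\mathcal E_{\hat u}(t)\le\frac2L\mathcal E_Q(t)+\Lambda|b|.\tag{10}$$
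If $\mu=0$, then $H(Q)=0$ and $\mathcal E_{\hat u}\le\ell_Q/L=\mathcal E_Q/L$. Otherwise let $\rho_-\le\rho_+$ be the two ratios $\hat u_a/Q_a$. Then
$$\mathcal E_{\hat u}(t)\le\rho_+\ell_Q(t)-\rho_-H(Q)=\rho_+\mathcal E_Q(t)+(\rho_+-\rho_-)H(Q).$$
Both ratios lie in $[0,1/L]$ and they differ by at most $|b|/\mu$. This proves (10).

By the table in Section 2.2, the premise of (10) holds with $\Lambda=4$ for the two hinge losses. It holds with $\Lambda=2\sqrt\Gamma$ for exponential loss under the second alternative in (E).

For the remaining cases we use $\phi(|t|+1)\le\phi(|t|)/2$. This is clear for exponential loss, and for logistic loss it is the inequality $(1+y/e)^2\le1+y$ on $[0,1]$. Evaluating $\ell_Q$ at the better of the two points $\pm(|t|+1)$ gives
$$H(Q)\le\mu\,\phi(-|t|-1)+\tfrac12\max_aQ_a\,\phi(|t|)\le\mu\,\phi(-|t|-1)+\tfrac12\ell_Q(t).$$
This is the premise of (10) with $\Lambda=2\phi(-|t|-1)$. At $t=f(x)$ it gives $\Lambda\le C$ if $\mathcal F$ is uniformly bounded. For logistic loss, comparison with $f=0$ shows that the infimum defining $\mathcal A_Q(\lambda_n)$ may be restricted to $\lambda_n\|f\|^2\le2M$. For such $f$, (5) gives $\Lambda\le C\lambda_n^{-1/2}$.

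Now integrate (10) at $t=f(X)$, add the penalty and take the infimum over $f$. With (6), this gives
$$E\mathcal A_{\hat u}(\lambda_n)\le\frac2L\mathcal A(\lambda_n)+C\Lambda_nn^{-(\alpha+\beta)},$$
where $\Lambda_n=\lambda_n^{-1/2}$ for logistic loss and $\Lambda_n=1$ otherwise.

Since $E(W_a\mid X,A=a)=Q_a$, we have $c_m\ge Q_1+Q_{-1}\ge|\Delta|$. Proposition 3.1 therefore applies with $D=\sup c_m/L$. Divide its conclusion by $(\sup c_m)^q$, and use $\psi(\theta)\le\theta^q$ and $\inf c_m\le\sup c_m$. ∎

### Appendix D: Proof of Corollary 3.1

Fix fold $k$ and let $w=\hat u-u^0$. Positive and negative parts are Lipschitz, so
$$|w|\le C\sum_a(|\hat Q_a-Q_a|+|\hat\pi_a-\pi_a|).$$
Hence $EP|w|^2=O(n^{-2\min(\alpha,\beta)})$, and the event $\Omega_k=\{\sup_x|w|\le u_{\min}/2\}$ has probability tending to one. On this event,
$$\mathcal E_{\hat u}(t)\le\mathcal E_{u^0+w}(t)+\mathcal E_{u^0-w}(t)=2\mathcal E_{u^0}(t)+\{2H(u^0)-H(u^0+w)-H(u^0-w)\}.$$
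For hinge loss, $H(u)=u_1+u_{-1}-|u_1-u_{-1}|$, so by (4) the term in braces is at most $2|w_1-w_{-1}|\le2|b|$. For the other losses, $H$ has bounded second derivatives on $[u_{\min}/2,2B]^2$, so that term is at most $C|w|^2$. In either case
$$E\{I(\Omega_k)\mathcal A_{\hat u}(\lambda_n)\}\le2\mathcal A_{u^0}(\lambda_n)+C\delta_n.$$
Apply the restricted form of Proposition 3.1 with $D=B$, and then Markov's inequality. ∎

### Appendix E: Proof of Proposition 4.1

In all three examples $\pi_a=1/2$, $v=1$ and $\lambda_{nk}=\lambda_n$. The nuisance estimators are nonrandom sequences, as Assumptions 1–4 permit. Functions in $\mathcal F$ vanish off the support of $X$, and $c_m$ is bounded above and away from zero.

Parts (b) and (c) use the following standard fact (Newey and McFadden, 1994, Theorem 2.7). If random convex functions on $\mathbb R^d$ converge pointwise in probability to a nonrandom function with a unique minimizer, then their minimizers converge to that minimizer in probability.

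**(a)** Let $X$ equal $-1,1,3$ with probabilities $0.1,0.5,0.4$. Let $Q_a(x)=I\{a=\operatorname{sgn}x\}$ and $Y=Q_A(X)\pm1$, with an independent fair sign. Let $\mathcal F$ consist of the affine functions, with the Euclidean norm of the coefficients. Take $\lambda_n=n^{-1/2}$ and $\alpha=\beta=1/2$. The function $f(x)=x$ shows that $\mathcal A(\lambda_n)\le\lambda_n$, so the right side of (7) tends to zero.

Here $W_A=Q_A\pm2$ and $W_{-A}=Q_{-A}$, so $\hat u_a=Q_a+3/4$. The constant function $1$ has $P\mathcal E_{\hat u}(1)=0.2$. On the other hand, if $f(-1)\le0$, then $f(3)\ge2f(1)$ and
$$P\mathcal E_{\hat u}(f)\ge0.5\{1-f(1)\}^++0.3\{2f(1)-1\}^+\ge0.25.$$
The empirical risk is a linear combination of the six quantities $\phi\{\pm f(x)\}$, with coefficients within $O_p(n^{-1/2})$ of their means. It is therefore uniformly within $O_p(n^{-1/4})$ of its mean on the set $\lambda_n\|f\|^2\le B$, which contains $\hat f_k$. It follows that $P\mathcal E_{\hat u}(\hat f_k)\le0.2+o_p(1)$. With probability tending to one, $\hat f_k(-1)>0$ for every $k$, and then $V^*-V(\hat f)\ge0.1$.

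**(b)** Let $X$ be uniform on $[-1/2,1/2]$, and again use affine functions and $\lambda_n=n^{-1/2}$. Put $Q_a(x)=-\phi'(-ax)$. Let $Y$ equal $Q_A/2$ or $3Q_A/2$ with equal probability. Then $W_A\in\{0,2Q_A\}$, so the true weights are nonnegative. The function $\ell_{Q(x)}$ is minimized at $t=x$, whence $\mathcal A(\lambda_n)\le\lambda_n$.

Take $\hat\pi=\pi$ and $\hat Q_a=Q_a+\varepsilon I\{x>0\}$, where $\varepsilon=n^{-1/20}$. With $\alpha=1/2$ and $\beta=1/20$, the right side of (7) is $O(n^{-3/10})$. For large $n$,
$$\hat u_a=Q_a+\tfrac12\varepsilon I\{x>0\}.$$

Write $f(x)=x+\varepsilon(y_0+y_1x)$. Subtract from the penalized empirical criterion its value at $y=0$, and divide by $\varepsilon^2$. The penalty and the sampling error are negligible, because $n^{-1/2}=o(\varepsilon^2)$. By Taylor expansion the pointwise limit in probability is
$$\tfrac12E\{\omega(X)(y_0+y_1X)^2\}+\tfrac12E\big[I\{X>0\}\Delta(X)(y_0+y_1X)\big].$$
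Here $\omega(x)=\ell_{Q(x)}''(x)$ is positive and even, and $\Delta(x)=\phi'(x)-\phi'(-x)\asymp x$ for $x>0$. The quadratic part has no cross term, so the unique minimizer has $y_0^*<0$.

With probability tending to one, every $\hat f_k$ is therefore negative on $(0,|y_0^*|\varepsilon/2)$, and $V^*-V(\hat f)\gtrsim\varepsilon^2$. By (2), the left side of (7) is then at least a constant times $n^{-1/5}$.

**(c)** Let $X$ take the value $(j,i)$ with probability $p_j=2^{-j}/3$, for $j\ge1$ and $i=1,2,3$. Call the three points with first coordinate $j$ block $j$, and put $z_j=e^{-j^2}$. Let $\mathcal F$ consist of the functions with
$$f(j,3)=z_j^5\{f(j,1)-f(j,2)\},\qquad\|f\|^2=\sum_jj^4\{f(j,1)^2+f(j,2)^2\}<\infty.$$
On the unit ball, $|f(j,i)|\le j^{-2}$. Discretizing the first $O(\epsilon^{-1/2})$ blocks bounds the entropy in supremum norm by $O\{\epsilon^{-1/2}\log(2/\epsilon)\}$, so Assumption 3 holds.

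Let $f^*$ take the values $10j^2+z_j$, $10j^2$ and $z_j^6$ on block $j$. Set $Q_1=1$, $Q_{-1}=e^{-2f^*}$ and $Y=Q_A(X)$. For $u=(1,e^{-2\tau})$ we have
$$\mathcal E_u(t)=2e^{-\tau}\{\cosh(t-\tau)-1\},\tag{11}$$
so $f^*$ minimizes the risk pointwise.

Take $\lambda_n=n^{-14/100}$. Consider the subsequence $n=\lceil z_j^{-100}\rceil$, and write $z=z_j$. Let the nuisance estimators be exact except at the point $(j,1)$, where
$$\hat Q_{-1}=0,\qquad\hat\pi_{-1}=1-\hat\pi_1=e^{-8z}/2.$$
Off the subsequence let them be exact everywhere. All weights are nonnegative, and the assumptions hold with $\alpha=1/100$ and $\beta=1/5$. The function equal to $f^*$ on the first $30j^2$ blocks and to zero elsewhere shows that $\mathcal A(\lambda_n)=O(j^{18}z^{14})$. Every other term on the right of (7) is $O(z^{14})$.

The criterion separates over blocks. In block $j$ write $f(j,i)=10j^2+zy_i$ for $i=1,2$, so that $f(j,3)=z^6(y_1-y_2)$. At $(j,1)$ we have $\hat u_{-1}=e^{8z}Q_{-1}$, and all other values of $\hat u$ equal those of $Q$. By (11), the block contributes
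$$p_jz^{12}\{(y_1+3)^2+y_2^2+(y_1-y_2-1)^2+o(1)\}$$
to $P\mathcal E_{\hat u}(f)$. For fixed $y$, its penalty is $O(j^8z^{14})$ and its sampling error is $O_p(z^{-10}n^{-1/2})=O_p(z^{40})$. Both are negligible relative to $p_jz^{12}$.

The limiting quadratic has a unique minimizer, at which $y_1-y_2=-1/3$. Hence $\hat f(j,3)<0$ with probability tending to one, whereas $\Delta(j,3)=1-e^{-2z^6}\ge z^6$. The left side of (7) is then at least a constant times $4^{-j}z^{12}$, which is of larger order than $j^{18}z^{14}$. ∎

## References

Bartlett, P. L., Jordan, M. I. and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association* 101, 138–156.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research* 2, 499–526.

Liang, M., Choi, Y.-G., Ning, Y., Smith, M. A. and Zhao, Y.-Q. (2020). Estimation and inference on high-dimensional individualized treatment rule in observational data using split-and-pooled de-correlated score. arXiv:2007.04445.

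Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Vol. 4, 2111–2245. Elsevier.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

Wang, Z. (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.

Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation* 15, 1397–1437.

Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics* 32, 56–85.

Zhao, Y.-Q., Laber, E. B., Ning, Y., Saha, S. and Sands, B. E. (2019). Efficient augmentation and relaxation learning for individualized treatment rules using observational data. *Journal of Machine Learning Research* 20, 1–23. Statements are cited from arXiv:1901.00663.

Zhao, Y.-Q., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association* 107, 1106–1118.
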